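# Cost concentration under arbitrary spatial parameter sharing in every lattice dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variational circuits, including the QAOA and the Hamiltonian variational ansatz, drive a whole layer of gates with one parameter. Such circuits remain far from 2-designs until their depth is almost linear in the number of qubits, so expressibility bounds say nothing about them at practical depths. We prove that their costs concentrate nonetheless. For a broad class of circuits on a hypercubic lattice of side $L$, the mean-square cost per edge, averaged over depths up to $D$, is $\tilde O(D^{-1/2}+L^{-1})$. This holds in every dimension, for every input state, and for arbitrary correlations within each layer. The rate is optimal up to logarithms and is attained by the QAOA on a ring. In particular, a randomly kicked Ising model with spatially uniform kicks heats up at a rate independent of its size. The proof replaces moment calculations with strong subadditivity and a new remainder term in the entropic uncertainty relation. For the hardware efficient ansatz and a random product input, we further prove a barren plateau from polylogarithmic depth, again for arbitrary correlations within layers.

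## I. Introduction

Variational quantum algorithms train a parameterized circuit, the ansatz, to minimize a cost measured on quantum hardware [1]. Their main known obstacle is the barren plateau, on which the cost and its gradient concentrate as the problem grows [2, 3]. For independent parameters, concentration is well understood even at shallow depth [4, 5], as is the related question of classical simulation [6].

Many ansätze of practical interest do not have independent parameters. In the quantum approximate optimization algorithm (QAOA) [7] and the Hamiltonian variational ansatz (HVA) [8], one angle controls extensively many gates. Such sharing has also been proposed as a cure for barren plateaus [9]. Holmes, Sharma, Cerezo and Coles [10] bounded gradient variances by the distance of an ansatz from a 2-design, and found numerically that correlating parameters enlarges gradients. They noted that their bounds assume independence, and asked whether correlations could be accounted for and their numerics supported analytically.

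Progress since then has mostly concerned deep circuits. Once an ansatz is close to a 2-design over the group it generates, its variance is fixed by its dynamical Lie algebra [11, 12]. This gives barren plateaus for the QAOA on almost all graphs [13], but numerical evidence indicates that it does not describe shallow circuits [14]. The same gap appears in many-body physics. Relaxation under spatially uniform driving has been derived for free fermions [15] and for solvable circuits [16], while general rigorous results show only that heating can be slow [17]. We know of no earlier concentration bound, uniform in the system size, for interacting circuits with shared continuous parameters in two or more dimensions.

The difficulty is a shortage of randomness. A depth-$D$ circuit has $O(D)$ shared parameters, while a light cone in $d$ dimensions contains about $D^d$ qubits. The average over parameters therefore does not factorize over gates. A shared angle also moves all terms of the cost together, so the cost does not self-average.

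Here we overcome this with an entropy argument. We show that a nonzero cost forces the expected entropy of a slab of the lattice to grow, up to terms that telescope. A slab holds only a bounded amount of entropy, so the cost must be small at most depths. Strong subadditivity lets us treat the gates on the boundary of the slab one at a time, and only the marginal law of each gate enters. The resulting bound (Theorem 1) is optimal up to logarithms (Theorem 2) and also holds for brickwork circuits (Theorem 3). A separate argument gives a barren plateau for the correlated ansatz of Ref. [10] on typical product inputs (Theorem 4).

## II. Preliminaries

### A. General framework

We place $n=L^d$ qubits on the torus $\mathbb Z_L^d$, with $L\ge4$ and nearest-neighbor edge set $E$. After $t$ steps the circuit is

$$U_t=W_tV_t\cdots W_1V_1, \tag{1}$$

where $V_t$ is a product of single-qubit gates and $W_t$ is diagonal. For an input state $\rho$, write $\langle O\rangle_t=\mathrm{Tr}[OU_t\rho U_t^\dagger]$. We consider the costs

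$$C_t=\frac1{|E|}\sum_{xy\in E}J_{xy}\langle Z_xZ_y\rangle_t,\qquad |J_{xy}|\le1 . \tag{2}$$

These vanish in the maximally mixed state. All of them are controlled by one quantity:

$$\mathrm{Var}\,C_t\le\mathbb E\,C_t^2\le\mathcal V_t:=\frac1{|E|}\sum_{xy\in E}\mathbb E\,\langle Z_xZ_y\rangle_t^2 . \tag{3}$$

### B. Correlated parameters

Call a random gate $u$ *$g$-invariant* if $gu$ has the same law as $u$. For example, a Pauli rotation $e^{-i\theta P}$ with $\theta$ uniform on $[0,2\pi)$ is $e^{-i\pi P/4}$-invariant.

We say that the ansatz (1) is of *Ising type* if the layers $V_1,W_1,V_2,\dots$ are mutually independent and satisfy two conditions.

* **Single-qubit layers.** $V_t$ has a possibly random axis $k_t\in\{x,y,z\}$, with $\Pr[k_t\neq z]=p>0$. Given $k_t=x$, each of its gates is $e^{-i\pi X/4}$-invariant. Given $k_t=y$, each is $e^{-i\pi Y/4}$-invariant. Given $k_t=z$, each is diagonal.
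* **Entangling layers.** Up to diagonal single-qubit gates, either every $W_t$ applies CZ to all edges, or every $W_t$ has the form $\prod_{xy\in E}e^{-i\gamma_{t,xy}Z_xZ_y}$ with each factor $e^{-i\pi Z_xZ_y/4}$-invariant.

Nothing is assumed about the joint law of the gates within a layer. The class includes:

1. The QAOA with uniformly random angles, for any nonzero integer edge weights and any longitudinal fields ($p=1$). Its first cost layer is absorbed into the input.
2. The HVA for the transverse-field Ising model ($p=1$).
3. The *correlated-qubit ansatz* of Ref. [10], here on a torus of any dimension. It has CZ entanglers and $V_t=(e^{-i\theta_t\sigma^{k_t}})^{\otimes n}$, with $k_t$ and $\theta_t$ uniform ($p=2/3$).

### C. Gradient magnitudes

Suppose $\theta$ is uniform, is independent of the other parameters, and is the angle of $m$ Pauli rotations in the light cone of an observable. The corresponding cost $C$ is a trigonometric polynomial of degree at most $2m$ in $\theta$. Parseval's identity gives

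$$\mathrm{Var}\,\partial_\theta C\le4m^2\,\mathrm{Var}\,C . \tag{4}$$

We use the term barren plateau for variances that are superpolynomially small in $n$.

### D. Expressibility

An ansatz with $O(D)$ parameters is very inexpressive. Two independent parameter vectors agree to within $O(1/nD)$ in every coordinate with probability $(nD)^{-O(D)}$, and they then prepare nearly the same state. For a pure input, the frame potential is thus far above its Haar value unless $D\log(nD)=\Omega(n)$. Our results cover the opposite regime, including $n\to\infty$ at fixed $D$.

## III. Main Results

### A. Analytic bounds for arbitrary inputs

Our main result is proved in Appendices B–D.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every ansatz of Ising type, every dimension $d$, every input state and every $D\ge1$,*

$$\frac1D\sum_{t=1}^D\mathcal V_t\le\frac{c_1\ln^2(2\ell)}{p\,\ell},\qquad \ell=\min(\sqrt D,L). \tag{5}$$

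*If $k_t=x$ always, the same bound holds for the site average of $\mathbb E\langle X_x\rangle^2$, evaluated just after $V_t$.*

Since the input is arbitrary, the bound holds on any window of $D$ consecutive depths, conditionally on all earlier parameters. If the input and the gates are translation invariant, it bounds the single-edge cost $Z_1Z_2$ of Ref. [10], at the price of a factor $d$.

For the QAOA, Theorem 1 says that random angles cut an expected fraction $\frac12\pm\tilde O(\ell^{-1/2})$ of the edges at typical depths. No warm start of the input state can prevent this. For a randomly kicked Ising model on a large lattice, it says that the time-averaged energy density comes within $\epsilon$ of its infinite-temperature value after $\tilde O(\epsilon^{-4})$ periods, from any initial state.

Independence between layers cannot be dropped. In the correlated-*layer* ansatz of Ref. [10], both ends of an edge are assigned the $z$ axis for all time with probability $1/9$, and $Z_xZ_y$ is then conserved.

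*Tightness of the bound.* Both the depth dependence and the size dependence in Eq. (5) are attained, up to logarithms (Appendix F).

**Theorem 2.** *Consider the QAOA on a ring of even length $L\ge8$, with unit weights, input $|+\rangle^{\otimes L}$ and $D$ rounds of uniformly random angles. Its cost per edge has variance at least $c/\min(\sqrt D,L)$, for an absolute constant $c>0$.*

Thus no choice of dimension, input or correlations makes the cost concentrate appreciably more slowly than it does for free fermions on a ring.

*Large deviations and fixed depths.* Uniformity in the input allows two strengthenings, proved in Appendix E.

**Corollary 1.** *(a) Let $0<\epsilon<1/2$ and $T=\lceil c\,(p\epsilon)^{-2}\ln^4(1/p\epsilon)\rceil$, where $c$ is a large absolute constant. If $L^2\ge T$ and $T$ divides $D$, then*

$$\Pr\Big[\frac1D\sum_{t=1}^DC_t^2\ge\epsilon\Big]\le e^{-\epsilon D/2T}.$$

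*(b) For the correlated-qubit ansatz, $\mathcal V_D=\tilde O(D^{-1/6}+L^{-1})$ at every depth $D$ and for every input.*

By part (a), the parameters that sustain a nontrivial cost form a set whose measure is exponentially small in the depth.

*Brickwork circuits.* The method does not need diagonal entanglers. Let $L$ be even, and split $E$ into $2d$ perfect matchings by direction and parity. A brickwork step applies one layer of two-qubit gates on each matching, in a fixed order. Layers are independent, and gates within a layer may again be arbitrarily correlated.

**Theorem 3.** *Suppose that each gate of a brickwork circuit is $e^{-i\pi(XX+YY)/4}$-invariant. Then Eq. (5) holds for every input, with $p=1$ and with $\langle Z_xZ_y\rangle_t$ replaced by the value of $X_xX_y$ just after the gate on $xy$ in step $t$. The same is true with the Pauli axes permuted.*

This covers the HVA for the XYZ model, and circuits that repeat one Haar-random gate across each layer.

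*An uncertainty relation with a remainder.* Theorems 1 and 3 rest on an inequality that may be useful elsewhere. For a qubit $A$ and any finite-dimensional memory $B$, Lemma 1 in Appendix B gives

$$S(X|B)+S(Z|B)\ge\ln2+S(A|B)+\varphi(\langle Y\rangle),\qquad \varphi(x)=\frac{10^{-4}\,x^2}{\log_2^2(64/|x|)}, \tag{6}$$

with $\varphi(0)=0$. Without the last term, this is the relation of Berta et al. [18]. A remainder in terms of a recovery map is known [19]. The remainder in Eq. (6) depends only on a local expectation value, which lets us convert cost into entropy.

### B. Barren plateaus for typical inputs

Theorem 2 rules out a superpolynomial rate for the whole class. For the hardware efficient ansatz we obtain one on typical product states (Appendix G).

**Theorem 4.** *Let every $W_t$ apply CZ to all edges, and let the layers $V_t$ be independent. Suppose that either*

*(i) every single-qubit gate is marginally Haar random, or*

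*(ii) each layer rotates about a common axis drawn uniformly from $\{x,y,z\}$, and each angle is marginally uniform given the axis.*

*Let the input be a product of independent Haar-random qubit states. Then every traceless observable $H$ with $\|H\|_\infty\le1$ satisfies*

$$\mathbb E\,\langle H\rangle_D^2\le3\exp\Big(-\frac{c_2\,s}{d\ln 2s}\Big),\qquad s=\min(D,\lfloor\sqrt L\rfloor), \tag{7}$$

*where $c_2>0$ is an absolute constant.*

By Eq. (4) and Markov's inequality, in any fixed dimension the correlated-qubit ansatz has a barren plateau at each depth $D\ge\ln^2n$, for all but a superpolynomially small fraction of product inputs.

Some restriction on the input is necessary. Take $d=2$ and $L$ even, and put a singlet on each pair $\{x,\iota x\}$, where $\iota x=(1,1)-x$. This resembles the antipodal pair states of Ref. [20]. A shared rotation preserves every singlet. On basis states with bits $b_{\iota x}=1-b_x$, the CZ gates on an edge $xy$ and on its image together contribute the sign $(-1)^{1+b_x+b_y}$. These signs multiply to a constant because all degrees are even. The state is therefore stationary, and $\langle Z_{(0,0)}Z_{(1,1)}\rangle_D=-1$ for all parameters.

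## IV. Discussion

Ref. [10] traced flat landscapes to high expressibility. We have shown that costs also concentrate for ansätze that are very far from expressive, with only a constant number of parameters per layer. What matters is that each layer is fresh and that each gate, viewed alone, is random enough. Sharing parameters across qubits preserves both properties.

Our results have three limitations. First, Theorem 1 gives polynomial concentration, which is optimal for its class but is weaker than a barren plateau. Whether interacting circuits in $d\ge2$ concentrate exponentially from a *fixed* product input remains open. Second, for the QAOA with continuous angles we control most depths rather than every depth. Third, the proof uses the fact that the edges leaving a slab form a matching. Extending it to other lattices, and to observables of longer range, is a natural next step.

# Appendices

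## Appendix A: Preliminaries

**Pauli subalgebras.** We identify Pauli strings modulo phase with vectors in $\mathbb F_2^{2n}$. A subspace $\Lambda$ spans a $*$-algebra $\mathcal A(\Lambda)$. Let $\mathcal E_\Lambda$ be the map that deletes all Pauli components outside $\Lambda$. It equals the average over conjugations by the strings that commute with $\Lambda$, so it is a channel. Also $\mathcal E_\Lambda\mathcal E_{\Lambda'}=\mathcal E_{\Lambda\cap\Lambda'}$. Define

$$I_\rho(\Lambda)=n\ln2-S(\mathcal E_\Lambda\rho).$$

A set $A$ of qubits is identified with the subspace of strings supported in it. Then $I_\rho(A)=|A|\ln2-S(\rho_A)$, which lies in $[0,|A|\ln2]$.

**Useful facts.**

(A1) If $\Lambda\subset\Lambda'$, then $I(\Lambda')-I(\Lambda)$ equals the relative entropy $S(\mathcal E_{\Lambda'}\rho\|\mathcal E_\Lambda\rho)$. It lies in $[0,j\ln2]$, where $j=\dim\Lambda'-\dim\Lambda$, because $\mathcal E_\Lambda\rho$ is a mixture of $2^j$ unitary conjugates of $\mathcal E_{\Lambda'}\rho$.

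(A2) If $u^\dagger\mathcal A(\Lambda)u=\mathcal A(\Lambda')$, then $I_{u\rho u^\dagger}(\Lambda)=I_\rho(\Lambda')$.

(A3) Strong subadditivity holds in the form [21]

$$\Gamma(\Lambda,\Lambda'):=I(\Lambda+\Lambda')+I(\Lambda\cap\Lambda')-I(\Lambda)-I(\Lambda')\ge0 .$$

This is data processing under $\mathcal E_\Lambda$, applied to $S(\mathcal E_{\Lambda+\Lambda'}\rho\|\mathcal E_{\Lambda'}\rho)$.

## Appendix B: Proof of the uncertainty relation

**Lemma 1.** *Let $Q\in\Lambda$ and $Q'\in\Lambda'$ anticommute. Suppose that the Hermitian string $P\propto QQ'$ commutes with all of $\Lambda_0=\Lambda\cap\Lambda'$. Then $\Gamma_\rho(\Lambda,\Lambda')\ge\varphi(\mathrm{Tr}[\rho P])$ for every state $\rho$.*

Eq. (6) is the case $\Lambda=B+\langle X\rangle$ and $\Lambda'=B+\langle Z\rangle$.

*Proof.* **Step 1: reduction.** Let $\Lambda_1=\Lambda_0+\langle Q\rangle$. Then $\Gamma(\Lambda,\Lambda')-\Gamma(\Lambda_1,\Lambda')=\Gamma(\Lambda,\Lambda_1+\Lambda')\ge0$. Shrinking $\Lambda'$ in the same way, we may assume that $\Lambda=\Lambda_0+\langle Q\rangle$ and $\Lambda'=\Lambda_0+\langle Q'\rangle$. Neither $Q$ nor $Q'$ lies in $\Lambda_0$, since both anticommute with $P$.

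We may replace $\rho$ by $\mathcal E_{\Lambda+\Lambda'}\rho$, and by continuity assume that it has full rank. Put $\sigma=\mathcal E_{\Lambda'}\rho$ and $\Delta=\rho-\sigma$. Then $x:=\mathrm{Tr}[\rho P]=\mathrm{Tr}[\Delta P]$, and we may assume $x\ne0$.

Choose a string $T$ that commutes with $\Lambda'$ and anticommutes with $Q$. Then $T\sigma T=\sigma$ and $T\Delta T=-\Delta$, so $-\sigma\le\Delta\le\sigma$. By (A1),

$$\Gamma=S(\rho\|\sigma)-S(\mathcal E_\Lambda\rho\|\mathcal E_\Lambda\sigma).$$

**Step 2: an integral representation.** Let $\rho_\tau=\sigma+\tau\Delta$, write $\langle a,b\rangle=\mathrm{Tr}[a^\dagger b]$, and define

$$\Omega_{\tau,\kappa}(b)=\tfrac{1+\kappa}2\rho_\tau b+\tfrac{1-\kappa}2b\rho_\tau .$$

Apply Taylor's formula to $S(\rho_\tau\|\sigma)$, and use $\frac{\ln\alpha-\ln\beta}{\alpha-\beta}=\int_{-1}^1\frac{d\kappa}{(1+\kappa)\alpha+(1-\kappa)\beta}$. This gives the standard representation (see Ref. [22])

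$$S(\rho\|\sigma)=\frac12\int_0^1(1-\tau)\,d\tau\int_{-1}^1d\kappa\,\langle\Delta,\Omega_{\tau,\kappa}^{-1}\Delta\rangle .$$

The same formula holds for $S(\mathcal E_\Lambda\rho\|\mathcal E_\Lambda\sigma)$, with $\Delta$ projected onto $\mathcal A(\Lambda)$ and $\Omega$ compressed to $\mathcal A(\Lambda)$.

Let $b=\Omega^{-1}\Delta$. Let $b'\in\mathcal A(\Lambda)$ be the solution of

$$\langle a,\Omega b'\rangle=\langle a,\Delta\rangle\quad\text{for all }a\in\mathcal A(\Lambda). \tag{B1}$$

Thus $b'$ is the $\Omega$-orthogonal projection of $b$ onto $\mathcal A(\Lambda)$. By Pythagoras,

$$\Gamma=\frac12\int_0^1(1-\tau)\,d\tau\int_{-1}^1d\kappa\;g(\tau,\kappa),\qquad g=\langle b-b',\Omega(b-b')\rangle .$$

Conjugation by $T$ shows that $g$ is even in $\tau$. Define

$$h(\tau,\kappa)=\langle P,\Omega(b-b')\rangle=x-\langle P,\Omega b'\rangle .$$

Since $\langle P,\Omega P\rangle=1$, the Cauchy–Schwarz inequality gives $g\ge|h|^2$. With $f(u,v)=h(u/20,v/20)$, we obtain

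$$\Gamma\ge\frac12\cdot\frac{19}{20}\cdot\frac12\cdot\frac1{400}\,\|f\|^2\ge10^{-4}\|f\|^2, \tag{B2}$$

where the norm is that of $L^2([-1,1]^2)$.

**Step 3: the value at the origin.** The map $\Omega_0:=\Omega_{0,0}$ commutes with conjugation by $T$, and $\Delta$ is odd under it. Hence $b'$ is odd at $\tau=\kappa=0$. It is therefore a combination of strings in $\Lambda_0+Q$, all of which anticommute with $P$. So $\langle P,\Omega_0b'\rangle=\frac12\mathrm{Tr}[\sigma(b'P+Pb')]=0$, and $f(0,0)=x$.

**Step 4: analyticity.** Write $\Omega_{\tau,\kappa}=\Omega_0+\kappa B_1+\tau B_2+\tau\kappa B_3$, where

$$B_1b=\tfrac12[\sigma,b],\qquad B_2b=\tfrac12\{\Delta,b\},\qquad B_3b=\tfrac12[\Delta,b].$$

Each $B_j$ is self-adjoint with $-\Omega_0\le B_j\le\Omega_0$. We work in the inner product $\langle\cdot,\Omega_0\,\cdot\rangle$. For complex $\tau,\kappa$ of modulus at most $1/5$, the form $\Omega_{\tau,\kappa}$ is then within $11/25<1/2$ of the identity in operator norm.

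Both $P$ and the identity operator are unit vectors. The functional $\langle\cdot,\Delta\rangle=\langle\cdot,B_2\mathbb 1\rangle$ thus has norm at most 1. So Eq. (B1) has a holomorphic solution of norm at most 2, and $|h|\le1+\frac32\cdot2=4$. Hence $f$ is holomorphic and bounded by 4 on the polydisk of radius 4.

**Step 5: polynomial approximation.** Let $f_k$ be the Taylor polynomial of $f$ of degree $k$ in each variable. Cauchy's estimates give $|f-f_k|\le4^{1-k}$ on $[-1,1]^2$. The orthonormal Legendre polynomials have modulus at most 1 at the origin, so $|x|=|f_k(0,0)|\le(k+1)\|f_k\|$. Therefore

$$\|f\|\ge\frac{|x|}{k+1}-8\cdot4^{-k}.$$

Take $k=\lceil\log_2(16/|x|)\rceil$. Using $k+1\le2^k$, we get $\|f\|\ge|x|/(2(k+1))$. More precisely, $k\ge4$ gives $(k+1)2^{-k}\le5/16$, so $\|f\|\ge\frac{27}{32}|x|/(k+1)$. The prefactor in the first inequality of Eq. (B2), multiplied by $(27/32)^2$, exceeds $10^{-4}$. Since $k+1\le\log_2(64/|x|)$, the lemma follows. ∎

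## Appendix C: Removing the correlations within a layer

Consider a set $B$ of qubits and $m$ further sets, called columns, all pairwise disjoint. Column $i$ carries subspaces $\Lambda_i,\Lambda_i'$ and a string $P_i$ as in Lemma 1. Write $\Lambda_i^-=\Lambda_i\cap\Lambda_i'$ and $\Lambda_i^+=\Lambda_i+\Lambda_i'$.

**Lemma 2.** *Let $u_i$ be a random unitary on column $i$ whose adjoint action preserves both $\mathcal A(\Lambda_i^-)$ and $\mathcal A(\Lambda_i^+)$. Suppose $u_i$ is $g_i$-invariant, where $g_i^\dagger\mathcal A(\Lambda_i)g_i=\mathcal A(\Lambda_i')$. Let $\rho'$ be the result of applying $\bigotimes_iu_i$ to a fixed state $\rho$. Then, for any joint law of the $u_i$,*

$$2\,\mathbb E\,I_{\rho'}\Big(B+\sum_i\Lambda_i\Big)\le I_\rho\Big(B+\sum_i\Lambda_i^-\Big)+I_\rho\Big(B+\sum_i\Lambda_i^+\Big)-\sum_i\mathbb E\,\varphi(\mathrm{Tr}[\rho'P_i]).$$

*Proof.* Define

$$M_i'=B+\sum_{j<i}\Lambda_j+\sum_{j>i}\Lambda_j^-,\qquad M_i=B+\sum_{j<i}\Lambda_j^++\sum_{j>i}\Lambda_j^- .$$

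Telescoping, and then using $\Gamma(M_i'+\Lambda_i,\,M_i+\Lambda_i^-)\ge0$, gives

$$\begin{aligned}I_{\rho'}\Big(B+\sum\Lambda_i\Big)-I_{\rho'}\Big(B+\sum\Lambda_i^-\Big)&=\sum_i\big[I_{\rho'}(M_i'+\Lambda_i)-I_{\rho'}(M_i'+\Lambda_i^-)\big]\\&\le\sum_i\big[I_{\rho'}(M_i+\Lambda_i)-I_{\rho'}(M_i+\Lambda_i^-)\big].\end{aligned}$$

Every $u_j$ preserves $\mathcal A(M_i)$. By (A2), $I_{\rho'}(M_i+\Lambda_i^\pm)=I_\rho(M_i+\Lambda_i^\pm)$, and the quantities $I_{\rho'}(M_i+\Lambda_i)$ and $I_{\rho'}(M_i+\Lambda_i')$ depend on $u_i$ alone. Replacing $u_i$ by $g_iu_i$ shows that these two have the same mean. Lemma 1 now gives

$$2\,\mathbb E\big[I_{\rho'}(M_i+\Lambda_i)-I_{\rho'}(M_i+\Lambda_i^-)\big]\le I_\rho(M_i+\Lambda_i^+)-I_\rho(M_i+\Lambda_i^-)-\mathbb E\,\varphi(\mathrm{Tr}[\rho'P_i]).$$

The sum over $i$ telescopes, because $M_i+\Lambda_i^+=M_{i+1}+\Lambda_{i+1}^-$. ∎

## Appendix D: Proofs of Theorems 1 and 3

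Balancing entropy production against a boundary term follows the idea of Holley's free energy method [23]. Moving a whole boundary inward or outward at once resembles the evolving sets of Ref. [24].

**Slabs.** Let $K=\min(\lfloor\sqrt D\rfloor,\lfloor L/2\rfloor)$. We may assume $K\ge2$, since otherwise Eq. (5) is trivial for large $c_1$. Fix a direction, and slice the torus into $L$ planes of $N=L^{d-1}$ qubits each.

Fix a window of $2K$ consecutive planes. For $0\le r\le K$, let $A_r$ consist of its central $2r$ planes. For $1\le r<K$, the $2N$ edges leaving $A_r$ match $A_r\setminus A_{r-1}$ with $A_{r+1}\setminus A_r$. For $0\le r<K$, define

$$A_r^Z=A_r+\langle Z_x:x\in A_{r+1}\setminus A_r\rangle .$$

The layer $V_t$ preserves $\mathcal A(A_r)$. The layer $W_t$ preserves $\mathcal A(A_r^Z)$, since each of its gates either belongs to this algebra or commutes with it. Let $F_t(r)$ and $F_t^Z(r)$ be the means of $I(A_r)$ and $I(A_r^Z)$ after $t$ steps. Below we apply Lemma 2 conditionally on all earlier layers.

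**Single-qubit layers.** Take $B=A_r$, and let the columns be the sites of $A_{r+1}\setminus A_r$. If $k_t=x$, use $\Lambda_i=\langle Z\rangle$, $\Lambda_i'=\langle Y\rangle$ and $P_i=X$. If $k_t=y$, exchange $X$ and $Y$. If $k_t=z$, then $I(A_r^Z)$ is unchanged. Hence

$$2F_t^Z(r)\le p\,[F_{t-1}(r)+F_{t-1}(r+1)]+2(1-p)F^Z_{t-1}(r)-G_t'(r). \tag{D1}$$

If $k_t=x$ always, $G_t'(r)$ is the sum over the columns of $\mathbb E\varphi(\langle X_x\rangle)$, evaluated just after $V_t$. Otherwise we set $G_t'(r)=0$.

**Entangling layers.** Only the gates on edges leaving $A_r$ affect $I(A_r)$. Take these edges $aa'$ as the columns, with $a\in A_r$, and take $B=A_{r-1}$. Use

$$\Lambda_i=\langle Z_a,X_a\rangle,\qquad\Lambda_i'=\langle Z_a,X_aZ_{a'}\rangle,\qquad Q=X_a,\quad Q'=Y_aZ_{a'},\quad P_i=Z_aZ_{a'}.$$

Diagonal gates on $aa'$ preserve $\mathcal A(\Lambda_i^\pm)$. Both $e^{-i\pi ZZ/4}$ and CZ map $\mathcal A(\Lambda_i)$ to $\mathcal A(\Lambda_i')$. For $ZZ$ rotations, Lemma 2 gives

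$$2F_t(r)\le F_t^Z(r-1)+F_t^Z(r)-G_t(r),\qquad G_t(r)=\sum_{aa'}\mathbb E\,\varphi(\langle Z_aZ_{a'}\rangle_t). \tag{D2}$$

For fixed CZ gates, apply the lemma to $u_i=\mathrm{CZ}^b$, where $b$ is an auxiliary fair bit common to all columns. This gives Eq. (D2) with left-hand side $F_t(r)+F_{t-1}(r)$.

**Telescoping.** Let a bar denote the average over $t=1,\dots,D$. Both $F$ and $F^Z$ lie in $[0,2KN\ln2]$, so shifting time by one step changes their averages by at most $\eta=2KN\ln2/D$. Eqs. (D1) and (D2) then give

$$2\bar F^Z(r)\le\bar F(r)+\bar F(r+1)-\bar G'(r)+2\eta/p,$$

$$2\bar F(r)\le\bar F^Z(r-1)+\bar F^Z(r)-\bar G(r)+\eta .$$

Substituting the first inequality into the second, we find for $1\le r<K$ that

$$\bar G(r)+\tfrac12[\bar G'(r-1)+\bar G'(r)]\le\tfrac12[\bar F(r-1)-2\bar F(r)+\bar F(r+1)]+3\eta/p .$$

Now sum over $r$. By (A1), each increment $\bar F(r+1)-\bar F(r)$ lies in $[0,4N\ln2]$. Also $K\eta\le2N\ln2$, because $K^2\le D$. Therefore

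$$\sum_{r=1}^{K-1}\bar G(r)+\frac12\sum_{r=0}^{K-1}\bar G'(r)\le\frac{6N}p . \tag{D3}$$

**Conclusion.** Cover the torus by $\lceil L/2K\rceil\le L/K$ windows. In each window, Eq. (D3) misses only the central layer of edges and the layer leading out on one side. The missed edges form a fraction at most $2/K$ of those in the chosen direction. For the other edges, use

$$x^2\le\frac1K+10^4\log_2^2(64\sqrt K)\,\varphi(x),$$

which follows by distinguishing the cases $x^2\le1/K$ and $x^2>1/K$. Averaging over directions gives

$$\frac1D\sum_{t=1}^D\mathcal V_t\le\frac3K+\frac{6\cdot10^4\log_2^2(64\sqrt K)}{pK}.$$

Since $K\ge\ell/3$, this is Eq. (5). The terms $\bar G'$ give the bound for $X$ in the same way. This proves Theorem 1. ∎

**Brickwork circuits.** For $1\le r<K$, exactly one layer in each step has gates crossing the boundary of $A_r$. No gate of that layer crosses the boundary of $A_{r\pm1}$.

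Apply Lemma 2 to the crossing gates $aa'$, with $B=A_{r-1}$, $\Lambda_i=\langle X_a,Y_a\rangle$ and $g_i=e^{-i\pi(XX+YY)/4}$. Then $\Lambda_i'=\langle Z_aY_{a'},Z_aX_{a'}\rangle$. So $\Lambda_i^-=0$, and $\Lambda_i^+$ contains all strings on $aa'$. Choosing $Q=Y_a$ and $Q'=Z_aX_{a'}$ gives $P_i=X_aX_{a'}$. We obtain

$$2F_t(r)\le F_{t'}(r-1)+F_{t'}(r+1)-G_t(r),$$

where $G_t$ now refers to $XX$, and $t-t'\in\{0,1\}$ depends only on $r$. Averaging over $t$ and summing over $r$ gives $\sum_r\bar G(r)\le4N\ln2+2K\eta\le6N$. The conclusion above then proves Theorem 3. ∎

## Appendix E: Proof of Corollary 1

**(a)** Split the steps into $m=D/T$ blocks of length $T$. Let $Y_j\in[0,1]$ be the average of $C_t^2$ over block $j$. For $c$ large, Theorem 1 bounds the mean of $Y_j$ by $\epsilon/4$, conditionally on the earlier blocks. Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{Y_j}$ is at most $e^{\epsilon/2}$. Markov's inequality gives $\Pr[\sum_jY_j\ge\epsilon m]\le e^{-\epsilon m/2}$.

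**(b)** We use an argument of zero–two law type [25]. Let $\mu$ be the law of the unitary formed by two steps, and let $\zeta$ be the law of a uniformly random global $z$ rotation. If both axes are $z$, the two CZ layers cancel, so $\mu\ge\zeta/9$. Since $\zeta*\zeta=\zeta$, we also have $\mu^{*2}\ge\zeta/81$.

On pairs consisting of a unitary and an integer, consider the measure

$$\nu=\tfrac12\mu\otimes\delta_1+\tfrac12\mu^{*2}\otimes\delta_2\ \ge\ \tfrac1{81}\,\zeta\otimes\tfrac12(\delta_1+\delta_2).$$

Then $\nu^{*m}=\sum_jb_j\,\mu^{*j}\otimes\delta_j$, where $b$ is the law of $m+\mathrm{Bin}(m,\frac12)$.

Except with exponentially small probability, at least $m/100$ of the $m$ increments are drawn from the product component on the right. Their integer parts are fair coins independent of everything else. Shifting the integer by one therefore changes $\nu^{*m}$ by $O(m^{-1/2})$ in total variation. The same is true of $b$, so

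$$\sum_jb_j\|\mu^{*j}-\mu^{*(j+1)}\|=O(m^{-1/2}).$$

This norm is nonincreasing in $j$, and $b$ is supported on $j\le2m$. Hence $\|\mu^{*j}-\mu^{*(j+1)}\|=O(j^{-1/2})$. It follows that $|\mathcal V_{D+2i}-\mathcal V_D|=O(i/\sqrt D)$ for $D$ of either parity.

Average over $1\le i\le w$, and apply Theorem 1 to the $2w$ steps that follow step $D$. This gives $\mathcal V_D\le\tilde O(w^{-1/2}+L^{-1})+O(w/\sqrt D)$. Take $w=\lceil D^{1/3}\rceil$. ∎

## Appendix F: Proof of Theorem 2

We use the Jordan–Wigner reduction of the QAOA on a ring [26]. There is one Bloch vector for each $k=(2j+1)\pi/L$ with $0\le j<L/2$, and each starts at $\hat z$. A round rotates it by $4\gamma$ about $\hat m_k=(\sin k,0,\cos k)$ and then by $4\beta$ about $\hat z$. The cost per edge $C$ is the average over $k$ of its component along $\hat m_k$.

Let $R_k$ be the rotation by $k$ about $\hat y$. The contribution of mode $k$ is the $\hat z\hat z$ entry of a product of $2D+1$ factors, alternately $R_k^{\mathsf T}$ and $R_k$. These factors are separated by $2D$ independent uniform $z$ rotations.

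Diagonalize the $z$ rotations in the basis $e_0=\hat z$, $e_\pm=(\hat x\pm i\hat y)/\sqrt2$. In this basis $R_k$ has real entries. The Fourier coefficients of $C$ are then indexed by paths in $\{0,+,-\}^{2D}$. The square of a coefficient is the average over $k,k'$ of the product, along the path from $0$ to $0$, of the entries of the entrywise product $M=R_k\circ R_{k'}$.

Write $c=\cos k$ and $s=\sin k$, and similarly $c',s'$. The matrix $M$ is symmetric, with

$$M_{00}=cc',\quad M_{0\pm}=\frac{ss'}2,\quad M_{\pm\pm}=\frac{(1+c)(1+c')}4,\quad M_{\pm\mp}=\frac{(1-c)(1-c')}4 .$$

In Parseval's identity, keep only the paths whose two middle labels are nonzero. This gives

$$\mathrm{Var}\,C\ge\operatorname*{avg}_{k,k'}\,(1+cc')\,\big[(M^D)_{0+}\big]^2,$$

and every term on the right is nonnegative.

Restrict to $k,k'\in[\pi/4,\pi/2]$ with $\delta=|k-k'|\le D^{-1/2}$. Then $M$ has nonnegative entries, each row sums to at least $\cos\delta$, and each row puts weight at least $1/2$ on the labels $\pm$. Hence $(M^D)_{0+}\ge\frac14\cos^{D-1}\delta$. Since $\cos^{2D}\delta\ge(1-\frac1{2D})^{2D}\ge\frac14$, each such pair contributes at least $1/64$. Counting the diagonal, these pairs form a fraction $\Omega(\max(D^{-1/2},L^{-1}))$ of all pairs. ∎

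## Appendix G: Proof of Theorem 4

The argument builds on the biased motion of operator fronts in random circuits [27]. We phrase it as an operator inequality so that it tolerates correlations.

**Reduction to low weight.** Expand traceless observables as real vectors in the basis of non-identity Pauli strings. For a random product input, an observable $\sum_P\xi_PP$ has mean-square expectation value $\sum_P\xi_P^2\,3^{-|P|}$, where $|P|$ is the weight of $P$.

In the Heisenberg picture, the first $s$ steps act by the orthogonal matrix $\mathcal U=\mathcal R_1\mathcal W\cdots\mathcal R_s\mathcal W$. Each $\mathcal R_t$ preserves supports, and $\mathcal W$ is a signed permutation with $\mathcal W^2=1$. The later steps turn $H$ into a vector of norm at most 1 that is independent of $\mathcal U$. Let $\Pi$ project onto the strings of weight at most $k$. Then

$$\mathbb E\langle H\rangle_D^2\le3^{-k-1}+\|\mathbb E\,\mathcal U^{\mathsf T}\Pi\,\mathcal U\| . \tag{G1}$$

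**Drift of the front.** We work first on the cylinder $\mathbb Z\times\mathbb Z_L^{d-1}$. Let $J(P)$ be the last plane that meets the support of $P$. Let $\Pi_Z$ project onto the strings with no $X$ or $Y$ in that plane, and let $\Pi_\perp=1-\Pi_Z$.

If the last plane of $P$ contains an $X$ or a $Y$, then $\mathcal WP$ has front $J+1$ and lies in $\Pi_Z$. Otherwise there are two possibilities. Either $\mathcal WP$ keeps its front and stays in $\Pi_Z$, or it has front $J-1$ and lies in $\Pi_\perp$. Define $\omega=(2/3)^J(\Pi_Z+\beta\Pi_\perp)$, with $\frac23\le\beta\le1$. Then

$$\mathcal W\omega\mathcal W\le(2/3)^J\Big[\tfrac23+\big(\tfrac32\beta-\tfrac23\big)\Pi_Z\Big]. \tag{G2}$$

On strings with a fixed support, $\mathcal R^{\mathsf T}\Pi_Z\mathcal R$ is a tensor product of rank-one projectors, one for each occupied site of the last plane.

In case (i), bound all but one factor by the identity and average the remaining one. This gives $\mathbb E\,\mathcal R^{\mathsf T}\Pi_Z\mathcal R\le\frac13$.

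In case (ii), the $z$ axis gives $\Pi_Z$. For the $x$ axis, bound all but one factor by the projector onto the span of $Y$ and $Z$, and average the remaining one. This gives $\frac12\Pi_{YZ}$, where $\Pi_{YZ}$ projects onto the strings with no $X$ in the last plane. The $y$ axis similarly gives $\frac12\Pi_{XZ}$. Since $\Pi_{YZ}+\Pi_{XZ}\le2\Pi_Z+\Pi_\perp$, we get $\mathbb E\,\mathcal R^{\mathsf T}\Pi_Z\mathcal R\le\frac23\Pi_Z+\frac16\Pi_\perp$.

Take $\beta=1$ in case (i) and $\beta=0.76$ in case (ii). Substituting into Eq. (G2) gives, in both cases,

$$\mathbb E\,(\mathcal W\mathcal R)^{\mathsf T}\omega\,(\mathcal W\mathcal R)\le0.99\,\omega . \tag{G3}$$

The same holds with $\mathcal R^{\mathsf T}$ in place of $\mathcal R$. A rotation layer on its own increases $\omega$ by a factor of at most $1/\beta$.

**Transition amplitudes.** Let $\mathcal U'$ be an independent copy of $\mathcal U$. The matrix $\mathcal K=\mathcal U\mathcal U'^{\mathsf T}$ is a product of $2s-2$ independent factors of the type in Eq. (G3), together with two lone rotation layers. If $J(P)\le J(P')$, then $\omega(P)\ge\beta\,\omega(P')$, and so

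$$\mathbb E\,\mathcal K_{PP'}^2\le\beta^{-3}\,0.99^{2s-2}\le4\cdot0.99^{2s}. \tag{G4}$$

Since $\mathcal K^{\mathsf T}$ has the same law as $\mathcal K$, Eq. (G4) holds for all $P$ and $P'$.

It also holds on the torus, provided that $|P|,|P'|\le k$ and $2k(4s+3)\le L$. In that case the two supports miss a run of at least $4s+2$ consecutive planes. We may cut the torus in the middle of this run without changing $\mathcal K_{PP'}$.

**Conclusion.** The norm in Eq. (G1) equals $\|\mathcal T\mathcal T^\dagger\|$, where $\mathcal T$ sends a vector $\xi$ to the random vector $\Pi\mathcal U\xi$. The $(P,P')$ block of $\mathcal T\mathcal T^\dagger$ is the integral operator with kernel $\mathcal K_{PP'}$. By Eq. (G4), its norm is at most $2\cdot0.99^s$.

The block vanishes unless the support of $P'$ lies within distance $2s$ of the support of $P$. Each row thus has at most $[4k(4s+1)^d]^k$ nonzero blocks. The Schur test gives

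$$\|\mathbb E\,\mathcal U^{\mathsf T}\Pi\,\mathcal U\|\le2\,[4k(4s+1)^d]^k\,0.99^s .$$

Choose $k=\lfloor cs/(d\ln2s)\rfloor$, with $c$ a small absolute constant. The right-hand side is then at most $2e^{-s/200}$. Also $k\le s/14$, so $2k(4s+3)\le s^2\le L$, as required. Inserting these bounds in Eq. (G1) proves Eq. (7). ∎
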